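\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ho}{H_{\mathrm{open}}}
\newcommand{\Hc}{H_{\mathrm{closed}}}

\title{Worst-Case Generalization of Single-Generator Quantum Neural Networks
at Large Angles: A Totient Law and an Exponential Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum neural network whose gates are all generated by one Hamiltonian has a
one-dimensional dynamical Lie algebra $\mathfrak g$. We study its generalization
gap on $M$ samples, in the worst case over data distributions and with
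unrestricted rotation angles. For the critical transverse-field Ising chain of
$n$ qubits with $Z$ measured on the first qubit, the gap is $\Theta(1/\sqrt M)$
for the open chain and $\Theta(\min\{1,\sqrt{\varphi(n)\ln n/M}\})$ for the
closed chain, where $\varphi$ is Euler's totient function. For every Hamiltonian
with integer Pauli coefficients and the worst observable, the sample complexity
equals the rational rank of the spectrum, up to a factor logarithmic in that rank
and the norm. We also construct a finite-range chain with bounded integer
couplings that needs $2^{\Omega(n)}$ samples on computational basis inputs.
Hence no bound in terms of $\dim(\mathfrak g)$, the number of parameters and a
polynomial in $n$ holds at all angles. The closed Ising chain uses angles of size
$n^{\mathcal O(\varphi(n))}$ and the second example uses doubly exponential
angles. In both, the logarithm of the angle is optimal up to a constant factor.
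\end{abstract}

\section{Introduction}
Ohno \cite{ohno2025} proposed that the generalization gap of a quantum neural
network is $\mathcal O(\sqrt{\dim(\mathfrak g)})$, where $\mathfrak g$ is its
dynamical Lie algebra (DLA). The proposal was tested on circuits
$\prod_l\exp(i\theta_lH)$, where $H$ is the critical transverse-field Ising model
(TFIM) and the observable is $Z_1$. The predicted scaling was $\mathcal O(n)$ for
the open chain and $\mathcal O(\sqrt n)$ for the closed chain.

We determine the worst-case gap of these two circuits over all input states and
all real angles, up to absolute constants (Theorem~\ref{thm:ising}):
\[
 \text{open: }\ \Theta\Big(\frac1{\sqrt M}\Big),\qquad
 \text{closed: }\ \Theta\Big(\min\Big\{1,\sqrt{\frac{\varphi(n)\ln n}{M}}\Big\}\Big).
\]
The predicted order of the two chains is reversed, and the answer depends on the
prime factors of $n$. Two further results show how far this effect extends. For
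any single generator with integer Pauli coefficients and the worst observable,
the quantity that replaces $\dim(\mathfrak g)$ is, up to a logarithm, the number
of rationally independent eigenvalues (Theorem~\ref{thm:rank}). For an explicit
finite-range chain on $4m+4$ qubits, a single angle with $\mathcal O(2^m)$ binary
digits can select any Boolean function of $m$ bits (Theorem~\ref{thm:boolean}).
Thus $\dim(\mathfrak g)=1$ is compatible with exponential sample complexity.

Earlier bounds count the number $N_t$ of trainable gates. Caro et al.\
\cite{caro} obtained $\mathcal O(\sqrt{N_t\ln N_t/M})$ for gates on a bounded
number of qubits, and Du et al.\ \cite{du} obtained a similar bound. A later
paper of Ohno \cite{ohno2026} treats gates generated by single Pauli strings. In
those settings each gate ranges over a compact set of bounded dimension. This
fails for a gate generated by a sum of noncommuting local terms. We are not aware
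of earlier matching bounds for the Ising circuits above.

A small DLA helps to avoid barren plateaus \cite{ragone} and to reach
overparameterization \cite{larocca}. Our results show that a generalization
guarantee needs more information, such as a limit on the angles.

\section{Related work}
Three points about \cite{ohno2025} are relevant here.
\begin{itemize}
\item The explicit inequality behind its Theorem 1 has order
$\sqrt{N_t\dim(\mathfrak g)/M}\,\ln(2^nN_t)$ at fixed confidence. This is
$\mathcal O(n/\sqrt M)$ for fixed $N_t$ and $\dim(\mathfrak g)$.
\item Its proof covers $\exp(\mathfrak g)$ by the image of the ball of radius
$\pi$ in $\mathfrak g$. That image need not be the whole group, and the closure
of the group can have much larger dimension than $\mathfrak g$. The issue does
not arise if every gate is required to come from that ball.
\item Its simulations use the sum of the two TFIM terms as the generator of
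every gate. The DLA of that circuit has dimension one. The dimensions $n^2$ and
$n$ quoted there refer to separate control of the two terms.
\end{itemize}

One real parameter can have large capacity, as the classical example
$\sin(\theta x)$ shows \cite{vapnik}. There the data supply arbitrary
frequencies. Here the frequencies must be energy differences of one local
Hamiltonian. Cyclotomic arguments have been applied to free-fermion spectra to
study state transfer \cite{godsil}, degeneracy \cite{keating} and rational
independence \cite{riddell}. Lee, Pilatowsky-Cameo and Choi \cite{lee} proved
that almost every local Hamiltonian satisfies all no-resonance conditions,
extending a result of Huang \cite{huang}. That statement concerns generic real
couplings and does not itself bound the required angle. We use it only in
Corollary~\ref{cor:generic}.

\section{Preliminaries}
We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm.
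The letters $c,C$ and all asymptotic notation refer to positive absolute constants.

\begin{definition}(Single-generator network)
Let $H\ne0$ be a traceless Hermitian matrix on $n$ qubits, and let $O$ be an
observable with $\|O\|\le1$. A product of gates $e^{i\theta_lH}$ equals
$U(\theta)=e^{i\theta H}$, where $\theta=\sum_l\theta_l$. Its DLA is
$\mathfrak g=\R\,iH$, and its output on a state $\rho$ is
$h_\theta(\rho)=\Tr[U(\theta)^\dagger OU(\theta)\rho]$.
\end{definition}

\begin{definition}(Worst-case gap)
Let $\mathcal D$ be a distribution of pairs $(\rho,y)$ with $y\in[-1,1]$. Let
$\mathcal L(\theta)$ be the expectation of the loss $|h_\theta(\rho)-y|/2$, and
let $\hat{\mathcal L}(\theta)$ be its average over $M$ independent samples. For
$0<T\le\infty$, define
\[
 \Delta(H,O,T)=\sup_{\mathcal D}\ \E\sup_{\theta\in\R,\ |\theta|\le T}
 \big[\mathcal L(\theta)-\hat{\mathcal L}(\theta)\big],
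 \qquad \Phi(x)=\min\{1,\sqrt{x/M}\}.
\]
When $\Delta=\Theta(\Phi(x))$ for all $M$, we call $x$ the sample complexity.
\end{definition}

\begin{definition}(Shattering)
States $\rho_1,\dots,\rho_D$ are shattered with margin $\gamma$ if, for each
$y\in\{\pm1\}^D$, some allowed angle satisfies $y_jh_\theta(\rho_j)\ge\gamma$ for all $j$.
\end{definition}

\begin{definition}(Rational rank)
The rational rank of $H$ is the dimension over $\Q$ of the span of its eigenvalues.
\end{definition}

We use Kronecker's theorem \cite[Ch.~XXIII]{hardy}: if real numbers
$\nu_1,\dots,\nu_r$ are linearly independent over $\Q$, then the points
$(e^{i\theta\nu_1},\dots,e^{i\theta\nu_r})$, $\theta\in\R$, are dense in the
torus. We also use that changing a unitary or a unit state vector by
$\varepsilon$ in norm changes the output by at most $2\varepsilon$.

\section{Methods}
We collect the tools first and then prove a bound for general generators.

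\subsection{Useful lemmas}
\begin{lemma}\label{lem:upper}
With independent uniform signs $\sigma_i$,
\begin{equation}\label{eq:rad}
 \Delta(H,O,T)\le\sup_{\rho_1,\dots,\rho_M}\E\sup_{|\theta|\le T}
 \frac1M\sum_{i=1}^M\sigma_ih_\theta(\rho_i).
\end{equation}
If the allowed unitaries can be covered by $(1+A/\varepsilon)^d$ balls of radius
$\varepsilon$ for every $\varepsilon>0$, then $\Delta(H,O,T)\le C\,\Phi(d\ln(2+A))$.
\end{lemma}
\begin{proof}
Symmetrization and contraction \cite{mohri} give \eqref{eq:rad}, because the loss
is $1/2$-Lipschitz. Dudley's entropy integral \cite{vershynin} bounds the
right-hand side by
$CM^{-1/2}\int_0^1\sqrt{d\ln(1+4A/\varepsilon)}\,d\varepsilon$. Also $\Delta\le1$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $D$ states are shattered with margin $\gamma$, then
$\Delta(H,O,T)\ge\gamma\Phi(D)/4$. If $\gamma\ge0.9$ and $M\le D/2$, then every
learning algorithm has expected risk at least $1/4$ on some distribution for
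which an allowed angle has risk at most $0.05$.
\end{lemma}
\begin{proof}
Draw the state uniformly from the shattered set and the label independently and
uniformly from $\{\pm1\}$. The loss is $(1-yh_\theta)/2$, so $\mathcal L\equiv1/2$.
Let $W_j$ be the sum of the labels seen with $\rho_j$. The largest gap is at least
$\frac\gamma{2M}\sum_j|W_j|$. With $x=M/D$ we have $\E W_j^2=x$ and
$\E W_j^4\le x+3x^2$. H\"older's inequality gives $\E|W_j|\ge x/\sqrt{1+3x}$,
which proves the first claim.

For the second, fix one uniformly random label for each state. At least half of
the states are unseen, and on them any prediction has expected loss at least $1/2$.
\end{proof}
Since $\mathcal L$ is constant in the first construction, minimizing the
empirical risk is the same as maximizing the gap.

\begin{lemma}\label{lem:lac}
Let $\nu_1,\dots,\nu_r>0$ satisfy $\nu_{j+1}\ge16\nu_j$. For any real
$t_1,\dots,t_r$ there is a real $x$ with $|x|\le2\pi/\nu_1$ such that each
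$\nu_jx$ is within $\pi/15$ of $t_j$ modulo $2\pi$.
\end{lemma}
\begin{proof}
Choose $x_1,x_2,\dots$ in turn with $|x_j|\le\pi/\nu_j$ and
$\nu_j(x_1+\dots+x_j)\equiv t_j$. For $x=\sum_jx_j$, each error is at most
$\pi\sum_{s\ge1}16^{-s}=\pi/15$.
\end{proof}
We note that $\cos(\pi/15)>0.97$. The next lemma adapts the coin-weighing
construction of Lindstr\"om \cite{lindstrom}, in the Fourier form of Bshouty
\cite{bshouty}.

\begin{lemma}\label{lem:coin}
For $r\ge2$ there is a set $\mathcal V$ of at least $(r\log_2r)/32$ nonzero
vectors in $\{0,1\}^r$ with the following property. For any signs
$(y_v)_{v\in\mathcal V}$, some $x\in\R^r$ satisfies $y_v\cos(v\cdot x)>0.97$ for
all $v\in\mathcal V$.
\end{lemma}
\begin{proof}
Let $m=\lfloor\log_2r\rfloor$. Use $2^m$ of the coordinates, indexed by
$a\in\{\pm1\}^m$, and put $\chi_A(a)=\prod_{i\in A}a_i$. For each nonempty
$A\subseteq\{1,\dots,m\}$ and each integer $j$ with $0\le4j\le|A|-1$, choose
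$16^j$ points of $\{\pm1\}^A$ whose entries have product $+1$. Set
$v_{A,j}(a)=1$ if the restriction of $a$ to $A$ is a chosen point, and $0$
otherwise. Then
\[
 v_{A,j}\cdot\chi_A=16^j\,2^{m-|A|},\qquad
 v_{A,j}\cdot\chi_B=0\quad\text{unless }B\subseteq A.
\]
These relations show that the vectors are distinct and nonzero. Their number is
$\sum_A\lceil|A|/4\rceil\ge m2^m/8\ge(r\log_2r)/32$.

Write $x=\sum_{A\ne\emptyset}x_A\chi_A$ and choose the $x_A$ in order of
increasing $|A|$. By Lemma~\ref{lem:lac}, we can choose $x_A$ so that all the
phases $v_{A,j}\cdot x$ are within $\pi/15$ of their targets $0$ or $\pi$ modulo
$2\pi$. Later choices do not change these phases.
\end{proof}

To control the angle, we combine Bohr's proof of Kronecker's theorem
\cite{hardy} with Liouville's inequality. See \cite{fukshansky} for related
effective versions.

\begin{lemma}\label{lem:kron}
Let $F\subset\R$ be a number field of degree $f$. Let
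$\omega_1,\dots,\omega_m\in F$ be algebraic integers whose conjugates all have
modulus at most $2$. For every $\Q$-linear map $\lambda:F\to\R$ and
$0<\varepsilon\le1$, there is a real $\theta$ with
\[
 |\theta|\le(2mf/\varepsilon)^{Cf},\qquad
 \sum_{k=1}^m\big|e^{i\theta\omega_k}-e^{i\lambda(\omega_k)}\big|\le\varepsilon.
\]
\end{lemma}
\begin{proof}
Put $\omega_0=0$, $z_k=e^{i(\theta\omega_k-\lambda(\omega_k))}$ and
$g(\theta)=\frac1{m+1}\sum_{k=0}^mz_k$. Let
$q=\lceil16f^2(m+1)^6\varepsilon^{-4}\rceil$ and $B=(4q)^f$. By linearity of $\lambda$,
\[
 g(\theta)^q=\sum_\nu p_\nu e^{i(\theta\nu-\lambda(\nu))},
\]
where $\nu$ runs over the distinct sums of $q$ frequencies and $(p_\nu)$ is a
probability vector. A nonzero difference of two such sums is an algebraic integer
with conjugates of modulus at most $4q$. Its field norm is a nonzero integer, so
its modulus is at least $(4q)^{1-f}$. All the sums lie in $[-2q,2q]$, so there are
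at most $2B$ of them. For $T=4B^2$ we obtain
\[
 \frac1{2T}\int_{-T}^T|g|^{2q}\,d\theta\ \ge\ \sum_\nu p_\nu^2-\frac BT\ \ge\ \frac1{4B}.
\]
Hence some $|\theta|\le T$ has $1-|g|^2\le\ln(4B)/q\le4f/\sqrt q$. Now
$1-|g|^2=(m+1)^{-2}\sum_{k<l}|z_k-z_l|^2$ and $z_0=1$. By the Cauchy--Schwarz
inequality, $(\sum_k|z_k-1|)^2\le4f(m+1)^3/\sqrt q\le\varepsilon^2$.
\end{proof}

\subsection{Covering number of single-generator circuits}
We call $H$ \emph{integral} if its entries lie in $\mathbb Z+i\mathbb Z$. Every
integer combination of Pauli strings is integral. For such generators, the ball
argument of \cite{ohno2025} can be repaired by using a larger ball in a larger space.

\begin{lemma}\label{lem:cover}
If $H$ is integral with rational rank $d$, then $\{U(\theta):\theta\in\R\}$ can be
covered by $(1+2\pi d\|H\|/\varepsilon)^d$ balls of radius $\varepsilon$.
\end{lemma}
\begin{proof}
The characteristic polynomial of $H$ is monic with integer coefficients. Let
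$\Gamma$ be its Galois group. The eigenvalues generate a free abelian group of
rank $d$, which we embed in $\R^\Gamma$ by
$\iota(x)=|\Gamma|^{-1/2}(\tau x)_{\tau\in\Gamma}$. For $x\ne0$, the product of
the $\tau x$ is a nonzero integer. The arithmetic--geometric mean inequality
gives $|\iota(x)|\ge1$. The image is therefore a lattice $L$ spanning a real
space $W$ of dimension $d$. Conjugates of eigenvalues are eigenvalues, so
$|\iota(E)|\le\|H\|$ for every eigenvalue $E$.

For $w\in W$, let $H^w$ be obtained from $H$ by replacing each eigenvalue $E$
with $w\cdot\iota(E)$. This is linear in $w$, and $\|H^w\|\le|w|\,\|H\|$. The map
$x\mapsto\theta x$ is additive, so $\theta H=H^w$ for some $w\in W$. The unitary
$e^{iH^w}$ depends only on $w$ modulo $2\pi L^*$, where $L^*$ is the dual lattice.

Banaszczyk's transference theorem \cite{banaszczyk} states that the covering
radius of $L^*$, multiplied by the length of a shortest nonzero vector of $L$, is
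at most $d/2$. We may therefore take $|w|\le\pi d$. This ball has an
$(\varepsilon/\|H\|)$-net of the stated size.
\end{proof}

\subsection{Main result: Generalization bound by the rational rank}
\begin{theorem}\label{thm:rank}
If $H$ is integral with rational rank $d$, then
\begin{equation}\label{eq:rank}
 c\,\Phi(d)\ \le\ \sup_{\|O\|\le1}\Delta(H,O,\infty)\ \le\ C\,\Phi\big(d\ln(2d\|H\|)\big).
\end{equation}
For any generator, any observable and any finite $T$,
\begin{equation}\label{eq:angle}
 \Delta(H,O,T)\le C\,\Phi\big(\ln(2+T\|H\|)\big).
\end{equation}
\end{theorem}
\begin{proof}
A nonzero integral matrix has norm at least $1$, so the upper bound in
\eqref{eq:rank} follows from Lemmas~\ref{lem:upper} and \ref{lem:cover}. A grid in
$[-T,T]$ gives a cover of size at most $1+T\|H\|/\varepsilon$, which proves
\eqref{eq:angle}.

For the lower bound, let $D=\max\{1,\lfloor d/2\rfloor\}$. Choose orthonormal
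eigenvectors $e_j,e_j'$, $j\le D$, whose energy differences $\nu_j$ are rationally
independent. For $d\ge2$, pair up independent eigenvalues. For $d=1$, take two
distinct eigenvalues. With $O=\sum_j(e_je_j'^\dagger+e_j'e_j^\dagger)$, the output
on $(e_j+e_j')/\sqrt2$ is $\cos(\nu_j\theta)$. By Kronecker's theorem these states
are shattered with margin $0.9$, and Lemma~\ref{lem:lower} applies.
\end{proof}
The examples below attain both upper bounds, including the logarithms, with a
one-qubit observable.

\section{Examples}
\noindent{\bf Ising model construction.}
The generators simulated in \cite{ohno2025} are
\[
 \Ho=\sum_{j=1}^{n-1}Z_jZ_{j+1}+\sum_{j=1}^nX_j,\qquad \Hc=\Ho+Z_nZ_1 .
\]
Both are integral and have norm at most $2n$. We recall their standard solution
\cite{pfeuty} and conserved charges \cite{grady}. The operators
\[
 c_{2j-1}=X_1\cdots X_{j-1}Z_j,\qquad c_{2j}=X_1\cdots X_{j-1}Y_j
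\]
are anticommuting Hermitian involutions, and
\begin{equation}\label{eq:open}
 \Ho=i\sum_{a=1}^{2n-1}c_ac_{a+1}=\sum_{k=1}^n\xi_k(1-2N_k),
 \qquad \xi_k=2\cos\frac{\pi k}{2n+1}.
\end{equation}
Here the $N_k$ are the occupation numbers of $n$ fermionic modes.

For the closed chain, let $P=X_1\cdots X_n$ and $\Pi_\pm=(I\pm P)/2$. For odd $u$,
define $Q_u$ on the sector $P=\pm1$ by
\[
 Q_u=i\sum_{a=1}^{2n}c_ac_{a+u},\qquad c_{a+2n}=\mp c_a .
\]
Then $Q_1=\Hc$. For $2\le\ell<n$, with sites taken modulo $n$,
\begin{equation}\label{eq:charges}
 Q_{2\ell-1}=\sum_{j=1}^n\big(Z_jX_{j+1}\cdots X_{j+\ell-1}Z_{j+\ell}
 -Y_jX_{j+1}\cdots X_{j+\ell-2}Y_{j+\ell-1}\big).
\end{equation}
Put $\zeta=e^{i\pi/(2n)}$, $\eta_k=(4n)^{-1/2}\sum_{a=1}^{2n}\zeta^{-ka}c_a$ and
$s_k=1-2\eta_k^\dagger\eta_k$. Let $S_k=s_k\Pi_+$ for odd $k$ and $S_k=s_k\Pi_-$
for even $k$. Fourier inversion in each sector gives
\begin{equation}\label{eq:closed}
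 Q_u=\sum_{k=1}^{2n-1}\omega_{uk}S_k,\qquad \omega_k=2\sin\frac{\pi k}{2n}.
\end{equation}
The $S_k$ commute and have eigenvalues in $\{0,\pm1\}$. The $n$ operators $s_k$
with odd $k$ have one joint eigenvector for each choice of signs. Each of these
vectors is an eigenvector of $P$, and flipping one sign reverses its parity.

\medskip
\noindent{\bf Counter model construction.}
The second generator is a clock Hamiltonian in the sense of Feynman
\cite{feynman}. It makes the input determine the length of a tunnelling barrier.

Take cells $0,\dots,m$ of four qubits each, with $m\ge1$. One qubit of cell $j$
holds a data bit $z_j$, where $z_0=0$. The other three encode one of the symbols
$\square,\downarrow,\uparrow,\mathsf w,\mathsf L,\mathsf R$ as a basis state. We
choose the encoding so that the first of these qubits is $0$ for $\downarrow$ and
$1$ for $\uparrow$. We number the chain starting from this qubit of cell $m$.

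On cells $(j-1,j)$, $1\le j\le m$, allow the moves
\begin{align*}
 (\square,\downarrow)&\to(\downarrow,\mathsf L), &
 (\uparrow,\mathsf R)&\to(\square,\uparrow) &&\text{if }z_j=0,\\
 (\uparrow,\mathsf L)&\to(\downarrow,\mathsf R), &
 (\uparrow,\mathsf R)&\to(\square,\mathsf w)\to(\square,\uparrow) &&\text{if }z_j=1.
\end{align*}
The two moves in the left column are unconditional. On cell $0$, also allow
${\downarrow}\to{\uparrow}$. No move changes a data bit. For an integer constant
$\Lambda$ divisible by $4$, fixed below, let
\[
 K_m=\sum_{\text{moves }\alpha\to\beta}
 \big(|\beta\rangle\langle\alpha|+|\alpha\rangle\langle\beta|\big)
 +\Lambda\big(|{\downarrow}\rangle\langle{\downarrow}|
 +|{\uparrow}\rangle\langle{\uparrow}|-\tfrac14I\big)_{\text{cell }m}.
\]
This matrix is traceless. It is a sum of $\mathcal O(m)$ terms, each with bounded
integer entries and supported on at most eight consecutive qubits. The input
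$\rho_z$, $z\in\{0,1\}^m$, is the basis state with data $z$, with $\downarrow$ in
cell $m$ and $\square$ in all other cells.

\section{Results}
We first treat the Ising chains and then the counter model.

\subsection{Generalization gap of the Ising chains}
\begin{theorem}\label{thm:ising}
For all sufficiently large $n$ and all $M\ge1$, the following hold.
\begin{enumerate}
\item[(a)] If $n^{C\varphi(n)}\le T\le\infty$, then
$\Delta(\Hc,Z_1,T)=\Theta\big(\Phi(\varphi(n)\ln n)\big)$. The upper bound holds
for every observable and every $T$.
\item[(b)] For the same range of $T$, the closed chain with observable $Z_1$
shatters $\Omega(n^{1/4}/\ln n)$ product states
$\bigotimes_jR_Y(x_j)|0\rangle$, $x_j\in\{0,\pi/2\}$, with margin $0.9$.
\item[(c)] If $1\le T\le\infty$, then $\Delta(\Ho,Z_1,T)=\Theta(1/\sqrt M)$.
\item[(d)] $\sup_{\|O\|\le1}\Delta(\Ho,O,\infty)=\Theta\big(\Phi(\varphi(2n+1)\ln n)\big)$.
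\end{enumerate}
\end{theorem}

The key step is that a Galois automorphism distinguishes the two parity sectors
of the closed chain. One sector can then be held still while the other evolves.
The observable $Z_1$ exchanges the sectors and measures their relative phase.

Let $F=\Q(\zeta)\cap\R$. Its degree is $f=\varphi(4n)/2=\varphi(2n)$, which is
$\varphi(n)$ or $2\varphi(n)$. Each $\omega_k=\zeta^{n-k}+\zeta^{k-n}$ is an
algebraic integer in $F$ with conjugates in $[-2,2]$. For a $\Q$-linear map
$\lambda:F\to\R$, put $H_\lambda=\sum_k\lambda(\omega_k)S_k$. It acts as
$\lambda(E)$ on the eigenspace of $\Hc$ with energy $E$.

\begin{lemma}\label{lem:freeze}
For every such $\lambda$ there is an angle $|\theta|\le n^{C\varphi(n)}$ with
\[
 \big\|e^{i\theta\Hc}-V_\lambda\big\|\le0.01,\qquad
 V_\lambda=e^{iH_\lambda}\Pi_++\Pi_- .
\]
Every real combination of the $Q_u$ with $\gcd(u,2n)=1$ is of the form $H_\lambda$.
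\end{lemma}
\begin{proof}
For $\gcd(u,2n)=1$, let $\tau_u$ be the automorphism $\zeta\mapsto\zeta^u$ of
$\Q(\zeta)$, and put $\lambda_u(x)=-i\,\tau_u(ix)$. Since $\tau_u(i)=\pm i$, this
is a $\Q$-linear map from $F$ to $F$. From $i\omega_k=\zeta^k-\zeta^{-k}$ we get
$\lambda_u(\omega_k)=\omega_{uk}$. Thus $H_{\lambda_u}=Q_u$ by \eqref{eq:closed},
which proves the second claim.

For $u=2n+1$ we have $\lambda_u(\omega_k)=(-1)^k\omega_k$. Hence
$\lambda'=\lambda\circ(\mathrm{id}-\lambda_{2n+1})/2$ agrees with $\lambda$ on
$\omega_k$ for odd $k$ and vanishes on $\omega_k$ for even $k$. This gives
$e^{iH_{\lambda'}}=V_\lambda$. Since the $S_k$ commute and have eigenvalues in
$\{0,\pm1\}$,
\[
 \|e^{i\theta\Hc}-e^{iH_{\lambda'}}\|\le
 \sum_{k=1}^{2n-1}|e^{i\theta\omega_k}-e^{i\lambda'(\omega_k)}|.
\]
Apply Lemma~\ref{lem:kron} to $\lambda'$ with $\varepsilon=0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
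Since $Z_1$ anticommutes with $P$, every unit vector $e$ with $Pe=e$ satisfies
\begin{equation}\label{eq:cos}
 \psi^\dagger Z_1\psi=\cos\alpha\quad\text{for}\quad
 \psi=(e^{i\alpha}e+Z_1e)/\sqrt2 .
\end{equation}

(a) All eigenvalues of $\Hc$ lie in $F$, so its rational rank is at most $f\le n$.
Theorem~\ref{thm:rank} gives the upper bound.

For the lower bound, note that $f$ is even and let $J=\{1,3,\dots,f-3\}$. The
frequencies $\omega_k$, $k\in J$, are rationally independent. Indeed, a relation
would give a nonzero rational polynomial of degree less than $2f=\varphi(4n)$
vanishing at $\zeta$.

The pairs $\{k,2n-k\}$, $k\in J$, are disjoint and use $f-2<n$ of the odd modes.
Using a remaining mode to adjust the parity, choose a joint eigenvector with $P=1$
and $s_k=s_{2n-k}=-1$ for all $k\in J$. Let $E_0$ be its energy. Delete one index
from $J$ to obtain a set $J'$ such that $E_0$ is either zero or outside the
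rational span of $\{\omega_k:k\in J'\}$. This is possible by independence. Put
$r=|J'|=f/2-2$. For every $x\in\R^{J'}$ there is now a $\Q$-linear map with
\[
 \lambda(E_0)=0,\qquad \lambda(4\omega_k)=x_k\quad(k\in J').
\]

For $v\in\{0,1\}^{J'}$, flip both signs of each pair with $v_k=1$. Since
$\omega_k=\omega_{2n-k}$, this gives a unit eigenvector $e_v$ with $P=1$ and
energy $E_0+4\sum_kv_k\omega_k$. Thus $H_\lambda e_v=(v\cdot x)e_v$. By
\eqref{eq:cos}, the unitary $V_\lambda$ gives the output $\cos(v\cdot x)$ on the
input $(e_v+Z_1e_v)/\sqrt2$.

By Lemmas~\ref{lem:coin} and \ref{lem:freeze}, at least $(r\log_2r)/32$ of these
inputs are shattered with margin $0.95$ by angles $|\theta|\le n^{C\varphi(n)}$.
This number is $\Omega(\varphi(n)\ln n)$ because $\varphi(n)\ge\sqrt{n/2}$.
Lemma~\ref{lem:lower} completes the proof.

(b) Let $p=\lfloor c_0n^{1/4}\rfloor$ for a small constant $c_0$, and let
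$b=\lfloor n/(2p)\rfloor$. Let $\mathcal I$ be the set of $\ell\in\{2,\dots,p\}$
for which $2\ell-1$ is a prime not dividing $n$. By Chebyshev's estimate,
$|\mathcal I|\ge cp/\ln p-\log_2n=\Omega(n^{1/4}/\ln n)$.

For $\ell\in\mathcal I$, let $\phi_\ell$ have $|0\rangle$ at the sites
$1,1+\ell,\dots,1+b\ell$ and $|+\rangle$ elsewhere. In this state the $Y$-strings
in \eqref{eq:charges} have mean zero. A $Z$-string has mean one if it joins
consecutive $|0\rangle$ sites, and mean zero otherwise. The interval that closes
the ring has length at least $n/2>p$. Hence
$\phi_\ell^\dagger Q_{2\ell'-1}\phi_\ell=b\,\delta_{\ell\ell'}$ for
$\ell,\ell'\in\mathcal I$.

Given labels $y_\ell$, set $t_\ell=\pi(1-y_\ell)/(2b)$ and
$A=\sum_{\ell\in\mathcal I}t_\ell Q_{2\ell-1}$. By Lemma~\ref{lem:freeze},
$A=H_\lambda$ for some $\lambda$. Its mean in $\phi_\ell$ is
$\alpha_\ell=bt_\ell$, and $\cos\alpha_\ell=y_\ell$.

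Write $A=\sum_jA_j$, where $A_j$ collects the strings starting at site $j$. The
$Z$-strings in $A_j$ anticommute with one another, as do the $Y$-strings, so
$\|A_j\|\le2\pi\sqrt p/b$. Each $A_j$ is supported on $p+1$ consecutive sites, and
terms with disjoint supports are uncorrelated in a product state. Therefore
\[
 |(A-\alpha_\ell)\phi_\ell|^2\le n(2p+1)\frac{4\pi^2p}{b^2}=\mathcal O(p^4/n),
\]
which is at most $(0.04)^2$ for small $c_0$. It follows that $V_\lambda\phi_\ell$
is within $0.04$ of $(e^{i\alpha_\ell}\Pi_++\Pi_-)\phi_\ell$. Since
$Z_1\phi_\ell=\phi_\ell$, the latter vector has the form \eqref{eq:cos} with
$e=\sqrt2\,\Pi_+\phi_\ell$. The angle from Lemma~\ref{lem:freeze} thus gives an
output within $2(0.04+0.01)=0.1$ of $y_\ell$ for every $\ell\in\mathcal I$.

(c) By \eqref{eq:open}, $-i[\Ho,c_a]=2(c_{a-1}-c_{a+1})$, where now
$c_0=c_{2n+1}=0$. This linear system is real and antisymmetric, and $Z_1=c_1$.
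Hence $U(\theta)^\dagger Z_1U(\theta)=\sum_av_a(\theta)c_a$ for a real unit vector
$v(\theta)$. Every real unit combination of the $c_a$ squares to $I$, so the
vector $w(\rho)=(\Tr[\rho c_a])_a$ has length at most $1$. By \eqref{eq:rad},
\[
 \Delta\le\sup_{\rho_1,\dots,\rho_M}\frac1M\,\E\Big|\sum_i\sigma_iw(\rho_i)\Big|
 \le\frac1{\sqrt M}.
\]
For a state with $Y_1=-1$, the same commutators show that $h_\theta$ has value $0$
and derivative $2$ at $\theta=0$, and second derivative at most $8$ in modulus
everywhere. The angles $\pm1/4$ shatter this state with margin $1/4$, and
Lemma~\ref{lem:lower} gives the lower bound.

(d) The number $\xi_1$ has degree $f'=\varphi(2n+1)/2\le n$, and $\xi_k$ is an
integer polynomial of degree exactly $k$ in $\xi_1$. Thus the rational rank of
$\Ho$ is at most $f'$, and Theorem~\ref{thm:rank} gives the upper bound.

For the same reason, $\xi_1,\dots,\xi_r$ are rationally independent for
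$r=\lfloor f'/2\rfloor$. For $v$ in the set $\mathcal V$ of Lemma~\ref{lem:coin},
let $e_v$ and $e_v'$ have occupation numbers $(0^r,v,0^{n-2r})$ and
$(v,v,0^{n-2r})$. All these vectors are orthonormal. With
$O=\sum_v(e_ve_v'^\dagger+e_v'e_v^\dagger)$, the output on $(e_v+e_v')/\sqrt2$ is
$\cos(2\theta\sum_{k\le r}v_k\xi_k)$. Kronecker's theorem and
Lemmas~\ref{lem:coin} and \ref{lem:lower} give the lower bound.
\end{proof}

By \eqref{eq:angle}, the conclusion of (a) for all $M$ forces
$\ln T=\Omega(\varphi(n)\ln n)$. The threshold on $T$ is therefore optimal apart
from the constant in the exponent.

\subsection{Exponential lower bound with one trainable parameter}
\begin{theorem}\label{thm:boolean}
There is an absolute constant $\Lambda$ with the following property. Let $m\ge1$,
$n=4m+4$ and $T_m=\Lambda^{5\cdot2^m}$. The network with generator $K_m$,
observable $Z_1$ and angles $|\theta|\le T_m$ shatters all $2^m$ basis states
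$\rho_z$ with margin $0.9$. Consequently, for all $M$,
\[
 \Delta(K_m,Z_1,T_m)=\Theta\big(\Phi(2^{n/4})\big)=\Theta\big(\Phi(\ln T_m)\big).
\]
\end{theorem}
\begin{proof}
Fix $z$. Consider configurations $\square^j\,x\,w$, read from cell $0$, where
$x\in\{\downarrow,\uparrow,\mathsf w\}$ and $w\in\{\mathsf L,\mathsf R\}^{m-j}$.
We allow $x=\mathsf w$ only if $z_j=1$. This set is closed under moves and
reversed moves. By inspection, each configuration has exactly one successor,
except $\square^m{\uparrow}$, which has none. Each has exactly one predecessor,
except $\square^m{\downarrow}$, which has none.

By induction on $j$, the moves lead from $\square^j{\downarrow}\,w$ to
$\square^j{\uparrow}\,w$ in $\ell_j$ steps, where $\ell_0=1$ and
$\ell_j=2\ell_{j-1}+3+z_j$. The input therefore lies at one end of a path of length
\[
 \ell=\ell(z)=2^{m+2}-3+\sum_{j=1}^mz_j2^{m-j}.
\]
These lengths are distinct and satisfy $5\le\ell<5\cdot2^m$. Label the path
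$|0\rangle,\dots,|\ell\rangle$. Its span is invariant. Up to a multiple of the
identity, $K_m$ acts on it as the adjacency matrix plus
$\Lambda(|0\rangle\langle0|+|\ell\rangle\langle\ell|)$. The observable $Z_1$
equals $+1$ on $|0\rangle$ and $-1$ on $|\ell\rangle$.

For $\mu>1$, the vector with entries $\mu^{-t}\pm\mu^{t-\ell}$, $0\le t\le\ell$,
is an eigenvector of this path matrix with eigenvalue $\mu+\mu^{-1}$ when
\begin{equation}\label{eq:mu}
 \mu-\Lambda=\pm\mu^{-\ell}(\Lambda-\mu^{-1}).
\end{equation}
Below, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in $\ell\ge5$ and
$\theta\in\R$. On the interval $|\mu-\Lambda|\le2\Lambda^{1-\ell}$, the
right-hand side of \eqref{eq:mu} is $\pm(1+o(1))\Lambda^{1-\ell}$, because
$\ell\Lambda^{-\ell}=o(1)$. The intermediate value theorem gives solutions
$\mu_\pm=\Lambda\pm(1+o(1))\Lambda^{1-\ell}$. The two energies differ by
\[
 \nu_\ell=(\mu_+-\mu_-)\Big(1-\frac1{\mu_+\mu_-}\Big)=(2+o(1))\Lambda^{1-\ell}.
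\]
The normalized eigenvectors are within $o(1)$ of
$(|0\rangle\pm|\ell\rangle)/\sqrt2$. Up to a phase and an error $o(1)$, the evolved
input is therefore
$\cos(\nu_\ell\theta/2)|0\rangle+i\sin(\nu_\ell\theta/2)|\ell\rangle$, and
\[
 h_\theta(\rho_z)=\cos(\nu_{\ell(z)}\theta)+o(1).
\]
Fix $\Lambda\ge16$ so that this error is at most $0.05$, and so that
$\nu_\ell\ge16\nu_{\ell+1}$ and $\nu_\ell\ge\Lambda^{1-\ell}$ for all $\ell\ge5$.
Apply Lemma~\ref{lem:lac} to the frequencies $\nu_{\ell(z)}$, in increasing order,
with targets $0$ or $\pi$. Every labeling is realized with margin at least $0.92$
by an angle of modulus at most $2\pi\Lambda^{\max_z\ell(z)-1}\le T_m$.

Lemma~\ref{lem:lower} gives the lower bound on $\Delta$. The upper bound follows
from \eqref{eq:angle} and $\|K_m\|=\mathcal O(m)$.
\end{proof}

At $M=2^{m-1}$ the expected gap is at least a positive constant, and by
Lemma~\ref{lem:lower} no training algorithm learns the model. This excludes every
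bound of the form $G(N_t,\dim(\mathfrak g))\,\mathrm{poly}(n)/\sqrt M$ for
unrestricted angles, whatever the function $G$. In particular, the explicit
inequality of \cite{ohno2025} requires a restriction on the angles.

\section{Discussion}
The advantage of the open chain in Theorem~\ref{thm:ising}(c) depends on the
observable. For the worst observable, the ratio of the open and closed sample
complexities has order $\varphi(2n+1)/\varphi(n)$. Let $R$ be the product of the
odd primes up to a large bound, so that $\varphi(R)/R$ is small. By Dirichlet's
theorem we can take $n$ prime with $R\mid 2n+1$, or $2n+1$ prime with $R\mid n$.
Either boundary condition can therefore be better by an arbitrarily large factor.

That advantage is also unstable under perturbation of the generator. Let
$\mathcal S$ be the space of traceless nearest-neighbor Hamiltonians on an open
chain of $n\ge2$ qubits. By \cite[Proposition~1]{lee}, almost every element of
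$\mathcal S$ satisfies all no-resonance conditions: two multisets of eigenvalue
indices with the same size and the same total energy coincide. Equivalently, the
differences $E_a-E_1$, $a>1$, are rationally independent.

\begin{corollary}\label{cor:generic}
Every neighborhood of $\Ho$ in $\mathcal S$ contains a set of positive measure on
which $\Delta(H,Z_1,\infty)=\Theta(\Phi(2^n))$.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:rad} and the Cauchy--Schwarz inequality,
since $U^\dagger Z_1U$ has Frobenius norm $2^{n/2}$ and
$\E\|\sum_i\sigma_i\rho_i\|_{\mathrm F}\le\sqrt M$.

The matrix $H_t=\Ho+t\sum_j2^jX_j$ commutes with $P$ and has simple spectrum for
large $t$. Its discriminant is a polynomial in $t$, so the spectrum is also simple
for all small $t\ne0$. Fix such a $t$, and let $e_a$ be the $2^{n-1}$ eigenvectors
with $P=1$. For signs $y_a$, the unitary $\sum_ay_ae_ae_a^\dagger+\Pi_-$ gives the
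output $y_a$ on $(e_a+Z_1e_a)/\sqrt2$.

For every $H$ close enough to $H_t$, continuity of the spectral projections puts
each of these unitaries within $0.01$ of a unitary that is diagonal in the
eigenbasis of $H$. For almost every such $H$, Kronecker's theorem approximates that
unitary by $e^{i\theta H}$ up to a global phase. The $2^{n-1}$ states are thus
shattered with margin $0.9$, and Lemma~\ref{lem:lower} applies.
\end{proof}

Our lower bounds concern worst-case data. They do not contradict the numerical
observations of \cite{ohno2025}, which use one data-generating scheme, at most
eight qubits and training started near $\theta=0$. We also do not claim that local
optimization finds the large angles used here. If $T$ and $\|H\|$ are polynomial
in $n$, then \eqref{eq:angle} gives a gap of $\mathcal O(\sqrt{\ln n/M})$ for
every single-generator network.

\section{Conclusion}
For a single integral generator, unrestricted angles and the worst observable,
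the rational rank of the spectrum determines the sample complexity up to a
logarithm. For the critical Ising chain with observable $Z_1$ and arbitrary
inputs, the sample complexity is $\Theta(1)$ with open boundaries and
$\Theta(\varphi(n)\ln n)$ with closed boundaries. With angles limited to $T$, the
factor $\ln T$ in \eqref{eq:angle} cannot be improved, even for finite-range
generators with bounded integer couplings, basis inputs and a one-qubit observable.

Two questions about the closed Ising chain remain open. For product inputs, our
bounds are $\Omega(n^{1/4}/\ln n)$ and $\mathcal O(\varphi(n)\ln n)$. For angles
below $n^{C\varphi(n)}$, we have not determined when \eqref{eq:angle} is attained.

\end{document}
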